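# The Computational Price of Correlated Covariates in Low-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Risk bounds for efficient low-rank tensor regression generally assume that the covariance of the covariates has a bounded condition number $\kappa$, although exhaustive search needs no such assumption. We determine what this assumption is worth in polynomial time. Consider $N$ responses, Gaussian covariates with $D$ entries, and a coefficient tensor of rank $r$. We give a Huber estimator with prediction risk $O(\kappa r\sqrt D/N)$, which improves to $O(\sqrt\kappa\,r\sqrt D/N)$ once the covariance is known or $4D$ covariates, possibly unlabeled, are available. The errors need have no moments. We then show that both rates, capped by the risks of the zero estimator and of unstructured regression, are optimal in polynomial time up to a factor $D^{o(1)}$. The lower bounds assume that random multilinear systems with a planted solution are hard to recognize, and we prove this hardness for low-degree polynomials. In particular, for ill-conditioned designs even rank one gives essentially no computational advantage over unstructured regression. For matrices, this last conclusion also follows from an existing conjecture on Gaussian mixtures.

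**Key words:** *tensor Huber regression, low rank, condition number, unlabeled data, statistical-computational gap*

**Mathematics Subject Classification:** *15A69, 62J05, 68Q17, 90C22*

## 1 Introduction

Tensor regression predicts a response from an array of covariates, such as an image or a video. An array of order $M$ and side $n$ has $D=n^M$ entries, and low rank is imposed in order to learn from far fewer than $D$ observations. Wei, Luo and Chen [24] combined the Huber loss with the nuclear norms of the unfoldings to handle heavy-tailed errors. Their Condition 3.2 bounds the eigenvalues of the covariance $\Sigma$ of the covariates from above and below. Conditions of this kind also underlie the convex least squares theory [18, 19, 21] and the robust nonconvex methods [15, 22].

Such a condition is restrictive, since neighboring entries of an image are strongly correlated. It is also statistically unnecessary for prediction: exhaustive search over tensors of rank $r$ has risk $O(nr/N)$ for every $\Sigma$ (Remark 3.8). This raises the question of whether efficient algorithms need the condition, and how their risk must depend on the condition number $\kappa$.

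For isotropic designs and $M\ge3$, there is low-degree evidence that efficient algorithms need about $\sqrt D$ observations [16]. For matrices there is no such gap, and the usual analysis of the nuclear norm gives a sample size that grows with $\kappa$ [19]. We know of no earlier lower bound showing that this growth is unavoidable for low-rank matrices or tensors.

The closest results concern sparse vectors. Zhang, Wainwright and Jordan [26] proved a gap for estimators that must themselves be sparse. Kelner et al. [12] and Buhai, Ding and Tiegel [4] used negatively spiked covariances to give evidence that unrestricted efficient estimators need about $k^2$ observations for a $k$-sparse vector. Trade-offs involving $\kappa$ have also been studied for unstructured regression with adversarial corruptions [1].

Suppose that $L\ge N$ covariates are observed, of which $N$ have responses, and put

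$$\Psi(x):=\min\Big\{1,\ \frac{x\,r\sqrt D}{N},\ \frac DN\Big\}. \tag{1.1}$$

Our answer is that the optimal prediction risk in polynomial time is, up to a factor $D^{o(1)}$,

$$\begin{cases}\Psi(\kappa), & \text{if }\Sigma\text{ is unknown and }L\le D^{1-\gamma}\text{ for a fixed }\gamma>0,\\[2pt] \Psi(\sqrt\kappa), & \text{if }\Sigma\text{ is known or }L\ge4D.\end{cases}$$

This holds for every fixed order and all $r\le n/2$, with $r\le\sqrt n$ when $M=3$. The contributions are as follows.

1. A Huber estimator attains both rates up to a constant, with no moment assumption on the errors (Theorem 3.7). This result is unconditional.
2. Both rates are shown to be optimal among all polynomial-time estimators, whether or not their output has low rank (Theorem 4.5). This result is conditional on the hardness of one planted problem, for which we prove a low-degree lower bound.
3. For matrices, the conclusion that rank one is computationally useless under a polynomially large condition number is derived separately from the conjectured hardness of a two-component Gaussian mixture (Theorem 4.8).

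Section 2 presents the model and the estimator. Section 3 proves the risk bounds, Section 4 proves the lower bounds, and Section 5 concludes. Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $D$, $m_r$ | $n^M$ and $r\sqrt D$ |
| $\lVert\cdot\rVert_2$, $\lVert\cdot\rVert_F$ | The Euclidean and Frobenius norms |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_*$ | The spectral and nuclear norms of a matrix |
| $\lVert\mathcal B\rVert_\Sigma^2$ | $\langle\mathcal B,\Sigma\mathcal B\rangle$ |
| $\mathbb I$, $\mathbb S$ | The identity matrix and the unit sphere |
| $w(K)$ | The Gaussian width $\mathbb E\sup_{v\in K}\langle g,v\rangle$, $g\sim N(0,\mathbb I)$ |
| $c,C,C_0,\dots$ | Positive constants depending only on $M$ |

## 2 Methodology

### 2.1 Tensor Basics

Fix $M\ge2$ and identify $\mathbb R^{n\times\cdots\times n}$ with $\mathbb R^D$. A tensor has CP rank at most $r$ if it is a sum of $r$ tensors of the form $u_1\otimes\cdots\otimes u_M$.

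Let $p=n^{\lfloor M/2\rfloor}$. Let $q=1$ for even $M$ and $q=n$ for odd $M$, so that $D=p^2q$. Grouping the first $\lfloor M/2\rfloor$ modes and the last $\lfloor M/2\rfloor$ modes represents a tensor $\mathcal B$ by slices $B_1,\dots,B_q\in\mathbb R^{p\times p}$. Define

$$\mathscr S_r:=\{\mathcal B:\ B_i=PB_iQ\text{ for all }i,\text{ for some orthogonal projectors }P,Q\text{ of rank}\le r\}.$$

This set contains all tensors of CP rank at most $r$, and $\mathscr S_r-\mathscr S_r\subseteq\mathscr S_{2r}$.

For any $\mathcal B$, let $P$ and $Q$ project onto the leading $r$ left singular vectors of $[B_1,\dots,B_q]$ and $[B_1^T,\dots,B_q^T]$, respectively. Put $\Pi(\mathcal B):=(PB_iQ)_{i\le q}\in\mathscr S_r$. If $\mathcal B^*\in\mathscr S_r$, the Eckart–Young theorem shows that each of the two projections moves $\mathcal B$ by at most $\|\mathcal B-\mathcal B^*\|_F$. Hence

$$\|\Pi(\mathcal B)-\mathcal B^*\|_F\le3\|\mathcal B-\mathcal B^*\|_F. \tag{2.1}$$

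### 2.2 Tensor Huber Regression with Correlated Covariates

We observe independent covariates $\mathcal X_1,\dots,\mathcal X_L$ with covariance $\Sigma$, and responses

$$y_i=\langle\mathcal B^*,\mathcal X_i\rangle+\epsilon_i,\qquad i\le N.$$

Ordinary regression is the case $L=N$. An estimator is assessed by its prediction risk $\|\hat{\mathcal B}-\mathcal B^*\|_\Sigma^2$. Let $h$ be the Huber function with parameter $3$, so $h(x)=x^2/2$ for $|x|\le3$ and $h(x)=3|x|-9/2$ otherwise. Put

$$H(\mathcal B):=\frac1N\sum_{i=1}^Nh(y_i-\langle\mathcal B,\mathcal X_i\rangle).$$

We minimize $H$ over small translates of a fixed convex set. For a $p^2\times p^2$ matrix $W$, define its rearrangement by $\mathfrak R(W)_{(a,c),(b,d)}=W_{(a,b),(c,d)}$. Write $\mathtt{vec}(\mathcal B)$ for the vector that lists the slices in order, each row by row. Let $K$ be the set of all $\mathcal B$ with $\|\mathcal B\|_F\le1$ for which some $W\succeq0$ satisfies

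$$\mathtt{vec}(\mathcal B)\mathtt{vec}(\mathcal B)^T\preceq\mathbb I_q\otimes W,\qquad \operatorname{tr}W\le4r^2,\qquad\|\mathfrak R(W)\|_*\le2r. \tag{2.2}$$

The set $K$ is compact, convex and symmetric. It is a rank-$r$ version of the relaxations used for odd-order tensors in [3, 9].

When $\Sigma$ is known or $L\ge4D$, we also use a whitened pilot, as in the debiasing literature [10]. Let $N_1=\lfloor N/2\rfloor$ and $L_1=L-N_1$. Put $\hat\Sigma=\Sigma$ if $\Sigma$ is known, and otherwise

$$\hat\Sigma=\frac1{L_1-D+1}\sum_{i>N_1}\mathtt{vec}(\mathcal X_i)\mathtt{vec}(\mathcal X_i)^T.$$

Let $\hat\pi$ be the fraction of indices $i\le N_1$ with $|y_i|\le3$, and define

$$\mathcal T:=\frac1{\hat\pi N_1}\,\hat\Sigma^{-1}\sum_{i\le N_1}h'(y_i)\mathcal X_i, \tag{2.3}$$

with $\mathcal T=0$ if $\hat\pi=0$.

---

**Algorithm 1** Localized tensor Huber regression

**Input:** The observations, $r$, $\kappa$, and a large constant $C_0$.

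**Step 1.** In variant A, set $f=H$ and $\bar\rho=C_0\sqrt{\kappa m_r/N}$. In variant B, set $f=\|\cdot-\mathcal T\|_F^2$ and $\bar\rho=C_0\sqrt{m_r/N}$. If $\bar\rho>1$, return $0$. Otherwise set $J=\lfloor\log_2(1/\bar\rho)\rfloor$ and $\mathcal A_0=0$.

**Step 2.** For $j=0,\dots,J-1$, let $\mathcal B_j$ minimize $f$ over $\mathcal A_j+2^{-j}K$, and set $\mathcal A_{j+1}=\Pi(\mathcal B_j)$.

**Step 3.** Return a minimizer $\hat{\mathcal B}$ of $H$ over $\mathcal A_J+2^{-J}K$.

---

**Computational Complexity.** By Schur complements, $K$ has a semidefinite representation of polynomial size. The algorithm therefore solves $O(\log N)$ semidefinite programs. Throughout, we treat Gaussian sampling, spectral decompositions and these convex programs as exact polynomial-time operations.

## 3 Risk Bounds

The analysis uses three conditions.

**Condition 3.1.** The errors are i.i.d., independent of the covariates, and $\Pr(|\epsilon|\le1)\ge1/2$.

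**Condition 3.2.** $\mathtt{vec}(\mathcal X_i)\sim N(0,\Sigma)$, where $\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$.

**Condition 3.3.** $\mathcal B^*$ has CP rank at most $r$ and $\|\mathcal B^*\|_\Sigma\le1$. Here $1\le r\le n/2$, and $r\le\sqrt n$ if $M=3$.

Thus the unit of the response bounds the sizes of both signal and noise. As in [7], Condition 3.1 requires neither moments nor symmetry.

We use two standard Gaussian facts [23].

**(G1)** Let $\xi$ be a centered Gaussian vector with covariance at most $\sigma^2\mathbb I$. Then $\sup_{v\in K}\langle\xi,v\rangle$ has mean at most $\sigma w(K)$, and exceeds $\sigma(w(K)+\sqrt{2u})$ with probability at most $e^{-u}$.

**(G2)** With probability at least $1-2e^{-u}$, the singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, are within $\sqrt l+\sqrt{2u}$ of $\sqrt k$.

We first show that $K$ contains the relevant differences and has small width. The moment comparison in the proof follows Pisier [20].

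**Lemma 3.4.** *The set $K$ contains every $\mathcal B\in\mathscr S_{2r}$ with $\|\mathcal B\|_F\le1$, and $w(K)^2\le Cm_r$.*

*Proof.* For such a $\mathcal B$, take $W=P\otimes Q$. Then $\mathbb I_q\otimes W$ is a projector fixing $\mathtt{vec}(\mathcal B)$, and $\operatorname{tr}W\le4r^2$. The matrix $\mathfrak R(W)=\mathtt{vec}(P)\mathtt{vec}(Q)^T$ has nuclear norm at most $2r$. So (2.2) holds.

Now let $\mathcal G$ be a standard Gaussian tensor with slices $G_i$. Put $g_i=\mathtt{vec}(G_i)$ and $\Phi=\sum_i(G_i\otimes G_i-\mathbb E[G_i\otimes G_i])$. Since $\mathfrak R(g_ig_i^T)=G_i\otimes G_i$, every $\mathcal B\in K$ satisfies

$$\langle\mathcal G,\mathcal B\rangle^2\le\sum_ig_i^TWg_i=q\operatorname{tr}W+\langle\Phi,\mathfrak R(W)\rangle\le4r^2q+2r\|\Phi\|. \tag{3.1}$$

Let $G_i'$ be independent copies and $Y=\sum_iG_i\otimes G_i'$. Jensen's inequality and the change of variables $(G_i\pm G_i')/\sqrt2$ give $\mathbb E\|\Phi\|\le2\mathbb E\|Y\|$.

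For a word $\mathbf i=(i_1,\dots,i_{2p})$, let

$$t(\mathbf i)=\mathbb E\operatorname{tr}(G_{i_1}G_{i_2}^T\cdots G_{i_{2p-1}}G_{i_{2p}}^T),\qquad t_0=\mathbb E\operatorname{tr}(G_1G_1^T)^p.$$

By Wick's formula, $t(\mathbf i)$ is a sum of nonnegative terms over the pairings compatible with $\mathbf i$. Hence $0\le t(\mathbf i)\le t_0$. Also $\sum_{\mathbf i}t(\mathbf i)=q^pt_0$, because $\sum_iG_i$ has the law of $\sqrt q\,G_1$. Therefore

$$\mathbb E\|Y\|^{2p}\le\mathbb E\operatorname{tr}(YY^T)^p=\sum_{\mathbf i}t(\mathbf i)^2\le q^pt_0^2.$$

By (G2), $t_0\le(Cp)^p$, so $\mathbb E\|\Phi\|\le Cp\sqrt q=C\sqrt D$. Condition 3.3 implies $rq\le\sqrt D$. Taking expectations in (3.1) finishes the proof. ☐

The next lemma controls the Huber fit. Its conclusion is uniform, so the constraint set may depend on the data.

**Lemma 3.5.** *There is an absolute constant $c_1>0$ with the following property. Let $\mathscr D\subseteq\mathbb R^D$ be deterministic and star-shaped about $0$. Suppose that $0<t\le1$ and*

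$$w(\Sigma^{1/2}\mathscr D\cap t\mathbb S)\le c_1t^2\sqrt N.$$

*Then, with probability at least $1-2e^{-c_1Nt^2}$, every $\mathcal B\in\mathcal B^*+\mathscr D$ with $H(\mathcal B)\le H(\mathcal B^*)$ satisfies $\|\mathcal B-\mathcal B^*\|_\Sigma<t$.*

*Proof.* With probability at least $1-e^{-N/8}$, at least $N/4$ errors lie in $[-1,1]$. Condition on such errors. Put $z_i=\Sigma^{-1/2}\mathtt{vec}(\mathcal X_i)$, and define

$$\phi_i(s)=h(\epsilon_i-s)-h(\epsilon_i),\qquad F(v)=\frac1N\sum_i\phi_i(\langle z_i,v\rangle).$$

The function $\phi_i(s)+h'(\epsilon_i)s$ is nonnegative, and equals $s^2/2$ when $|\epsilon_i|\le1$ and $|s|\le2$. A standard normal $Z$ has $\mathbb E[Z^2;|Z|\le2]>1/2$. It follows that $\mathbb EF(v)\ge t^2/16$ whenever $\|v\|_2=t$.

Let $U$ be the supremum of $\mathbb EF-F$ over $\Sigma^{1/2}\mathscr D\cap t\mathbb S$. Each $\phi_i$ is $3$-Lipschitz, so symmetrization and contraction give $\mathbb EU\le6c_1t^2$. As a function of $(z_1,\dots,z_N)$, $U$ is $3t/\sqrt N$-Lipschitz. For small $c_1$, Gaussian concentration gives $U<t^2/16$ with probability at least $1-e^{-c_1Nt^2}$.

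On this event, $H(\mathcal B^*+\Delta)>H(\mathcal B^*)$ for all $\Delta\in\mathscr D$ with $\|\Delta\|_\Sigma=t$. Since $H$ is convex and $\mathscr D$ is star-shaped, the same holds when $\|\Delta\|_\Sigma\ge t$. ☐

The gain from unlabeled data comes from the following bound, which does not involve $\kappa$.

**Lemma 3.6.** *Suppose that $N\ge Cm_r$, and that $\Sigma$ is known or $L\ge4D$. With probability at least $1-Ce^{-m_r}$,*

$$\sup_{\mathcal V\in K}\langle\mathcal T-\mathcal B^*,\mathcal V\rangle\le C_2\sqrt{m_r/N}.$$

*Proof.* Each estimate below fails with probability at most $Ce^{-m_r}$. Put $\zeta=\sqrt{m_r/N}$ and define $z_i$ as above. Write $\Sigma^{1/2}\mathcal B^*=be$, where $0\le b\le1$ and $e$ is a unit vector. Decompose

$$\bar g:=\frac1{N_1}\sum_{i\le N_1}h'(y_i)z_i=\bar a\,e+g_1,\qquad g_1\perp e.$$

Let $\pi_0=\Pr(|y_1|\le3)$, which is at least $0.4$. Gaussian integration by parts gives $\mathbb E\bar a=\pi_0b$. The summands of $\bar a$ are sub-Gaussian, so

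$$|\bar a-\pi_0b|+|\hat\pi-\pi_0|\le C\zeta.$$

Given the $y_i$ and $\langle z_i,e\rangle$, the vector $g_1$ is centered Gaussian with covariance at most $9\mathbb I/N_1$. In particular, $\|\bar g\|_2^2\le C(1+D/N)$.

Let $S=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. We claim that $S^{-1}\bar g=\chi(\bar g+g_2)$, where $|\chi-1|\le C\zeta$ and $g_2$ is conditionally centered Gaussian with covariance at most $C\mathbb I/N$. For known $\Sigma$, take $\chi=1$ and $g_2=0$.

Otherwise, condition on $\bar g$ and use its direction as the first coordinate axis. The remaining whitened covariates form a standard Gaussian $L_1\times D$ matrix $[z,Z]$, where $L_1\ge L/2\ge2D$. Block inversion gives the claimed identity with

$$\chi=\frac{L_1-D+1}{\|z-Z(Z^TZ)^{-1}Z^Tz\|_2^2},\qquad g_2=-\|\bar g\|_2\,\big(0,\ (Z^TZ)^{-1}Z^Tz\big).$$

The denominator is chi-squared with $L_1-D+1\ge N/4$ degrees of freedom, so $|\chi-1|\le C\zeta$. By (G2), $Z^TZ\succeq cL\,\mathbb I$. Given such a $Z$, the covariance of $g_2$ is at most $C(1+D/N)\mathbb I/L\preceq C\mathbb I/N$. This proves the claim.

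Consequently,

$$\mathcal T-\mathcal B^*=\Sigma^{-1/2}\Big[\Big(\frac{\chi\bar a}{\hat\pi}-b\Big)e+\frac\chi{\hat\pi}(g_1+g_2)\Big].$$

The coefficient of $e$ is $O(\zeta)$, the ratio $\chi/\hat\pi$ is bounded, and $\|\Sigma^{-1/2}\|\le1$. Apply (G1) and Lemma 3.4 to $\Sigma^{-1/2}g_1$ and $\Sigma^{-1/2}g_2$. ☐

**Theorem 3.7.** *Under Conditions 3.1–3.3, there is a polynomial-time estimator such that, with probability at least $1-Ce^{-m_r}$,*

$$\|\hat{\mathcal B}-\mathcal B^*\|_\Sigma^2\le\begin{cases}C\,\Psi(\kappa), & \text{in general},\\ C\,\Psi(\sqrt\kappa), & \text{if }\Sigma\text{ is known or }L\ge4D.\end{cases}$$

*Proof.* We choose the estimator according to the smallest term in (1.1). The zero estimator has risk at most $1$, so we may assume that this term is below a small constant. For the term $D/N$, minimize $H$ without constraints and apply Lemma 3.5 with $\mathscr D=\mathbb R^D$ and $t^2=D/(c_1^2N)$.

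For the middle term, use Algorithm 1 and put $\rho_j=2^{-j}$, so that $\bar\rho\le\rho_J<2\bar\rho$. We show by induction that

$$\|\mathcal A_j-\mathcal B^*\|_F\le\rho_j,\qquad 0\le j\le J. \tag{3.2}$$

This holds at $j=0$ because $\Sigma\succeq\mathbb I$. If it holds at $j$, then Lemma 3.4 shows that $\mathcal A_j+\rho_jK$ contains $\mathcal B^*$ and lies in $\mathcal B^*+2\rho_jK$. By (2.1), the induction step requires only $\|\mathcal B_j-\mathcal B^*\|_F\le\rho_j/6$.

*Variant A.* By (G1) and Lemma 3.4,

$$w(2\rho_j\Sigma^{1/2}K)\le C\rho_j\sqrt{\kappa m_r}. \tag{3.3}$$

For large $C_0$, Lemma 3.5 therefore applies with $\mathscr D=2\rho_jK$ and $t=\rho_j/6$ for every $j\le J$. The failure probabilities sum to at most $2\sum_{i\ge0}e^{-4^im_r}\le4e^{-m_r}$. This proves (3.2). The case $j=J$ gives $\|\hat{\mathcal B}-\mathcal B^*\|_\Sigma^2\le C\kappa m_r/N$.

*Variant B.* The optimality condition for a Euclidean projection and Lemma 3.6 give

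$$\|\mathcal B_j-\mathcal B^*\|_F^2\le\langle\mathcal T-\mathcal B^*,\mathcal B_j-\mathcal B^*\rangle\le2C_2\rho_j\sqrt{m_r/N}\le\rho_j^2/36,$$

provided that $C_0\ge72C_2$. So (3.2) holds. At $j=J$, the right side of (3.3) is now at most $C\sqrt\kappa\,m_r/\sqrt N$. Lemma 3.5 thus applies to Step 3 with $t^2=C\sqrt\kappa\,m_r/N$. ☐

**Remark 3.8.** Without a restriction on running time, $\kappa$ plays no role. Let $\mathscr D$ be the cone of tensors of CP rank at most $2r$. The halfspaces with normals in $\mathscr D$ have VC dimension $O(nr)$, since they are given by a polynomial of degree $M$ in $2Mnr$ parameters [8]. Under a standard Gaussian law, two halfspaces through the origin disagree with probability proportional to the angle between their normals. The VC covering bound and Dudley's inequality [23] therefore give $w(\Sigma^{1/2}\mathscr D\cap\mathbb S)\le C\sqrt{nr}$ for every $\Sigma$, and likewise for the closure of $\mathscr D$. By Lemma 3.5, when $N\ge Cnr$, minimizing $H$ over the closure of the rank-$r$ tensors gives risk $O(nr/N)$.

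## 4 Computational Lower Bounds

In this section $n\to\infty$. Algorithms may be randomized and may receive parameters depending on $n$ as advice. For a unit vector $v$, write

$$\mathsf N_v(\mu,\eta):=N\big(\mu v,\ \mathbb I-(1-\eta)vv^T\big).$$

This law has mean $\mu$ and variance $\eta$ along $v$, and is standard Gaussian on $v^\perp$.

### 4.1 Planted Multilinear Systems

Fix $\delta\in(0,1/2)$ and let $m=\lceil D^{1-\delta}\rceil$. Consider two laws for $z_1,\dots,z_m\in\mathbb R^D$.

- Under $\mathbb Q$, the vectors are independent and standard Gaussian.
- Under $\mathbb P$, first draw $v=u_1\otimes\cdots\otimes u_M$ with independent uniform unit vectors $u_d\in\mathbb R^n$. Then draw the $z_i$ independently from $\mathsf N_v(D^{-1/4},D^{-2})$.

Under $\mathbb P$, the multilinear equations $\langle z_i,u_1\otimes\cdots\otimes u_M\rangle=D^{-1/4}$ have a planted approximate solution. The *advantage* of a test is its acceptance probability under $\mathbb P$ minus that under $\mathbb Q$.

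**Hypothesis 4.1.** For every $\delta\in(0,1/2)$, no polynomial-time test has advantage at least $1/4$ for infinitely many $n$.

This formulation combines tensor PCA [9] with the negatively spiked Wishart model [2]. Known polynomial-time methods for finding a rank-one tensor in a generic subspace require of order $D$ equations [11]. Lattice methods for related problems require exponentially small noise [25].

We do not prove Hypothesis 4.1. The following unconditional result provides the standard low-degree evidence for it, by the method of [2, 14].

**Proposition 4.2.** *If $d=o(n^\delta)$, then, uniformly over polynomials $f$ of degree at most $d$,*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*Proof.* Let $a_j$ be the mean of the $j$th normalized Hermite polynomial under $N(D^{-1/4},D^{-2})$. With $b=1-D^{-2}$, Mehler's formula gives

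$$\varphi(x):=\sum_{j\ge0}a_j^2x^j=(1-b^2x^2)^{-1/2}\exp\Big(\frac{D^{-1/2}x}{1+bx}\Big).$$

Write $\varphi(x)^m=\sum_j\beta_jx^j$, where $\beta_j\ge0$. Expanding the likelihood ratio in Hermite polynomials yields

$$\sup_{\deg f\le d}\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}=\sum_{j=1}^d\beta_j\,\mathbb E\langle v,v'\rangle^j,$$

where $v'$ is an independent copy of $v$.

At $x=D^{-(1-\delta)/2}$ and for large $n$, we have $\varphi(x)^m\le\exp(mx^2+mD^{-1/2}x)\le e^4$. Hence $\beta_j\le e^4x^{-j}$. The overlap $\langle v,v'\rangle$ is a product of $M$ independent spherical overlaps, so $|\mathbb E\langle v,v'\rangle^j|\le(j/n)^{Mj/2}$. The sum is thus at most $e^4\sum_{j\ge1}(d/n^\delta)^{Mj/2}=o(1)$. ☐

### 4.2 Simulating Regression Data

Put $\omega=D^{-\delta}$ with $\delta<1/10$, and let $r\le n/2$. In each mode $d$, independently draw a uniform orthonormal frame $u_{d1},\dots,u_{dr}$. The tensors $v_j=u_{1j}\otimes\cdots\otimes u_{Mj}$ are orthonormal and exchangeable. Put $\eta_0=(n-r+1)^{-2M}$, so that $\eta_0\le CD^{-2}$.

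Call a polynomial-time procedure *admissible* if it operates as follows. It is given $v_2,\dots,v_r$. It chooses numbers $\mu_1,\dots,\mu_k$ in advance, possibly at random, with

$$k=O(\omega^2D),\qquad\mathbb E\sum_i\mu_i^2=O(\omega^2\sqrt D). \tag{4.1}$$

It then receives independent vectors with laws $\mathsf N_{v_1}(\mu_i,\eta_0)$. We call $\mu_i^2$ the *cost* of the $i$th request.

**Lemma 4.3.** *Assume Hypothesis 4.1 and fix $c>0$. No admissible procedure returns, for infinitely many $n$, a unit vector $\hat v$ with*

$$\Pr\big(\langle\hat v,v_1\rangle\ge c\,\omega^{-1}D^{-1/4}\big)\ge1/3.$$

*Proof.* We turn such a procedure into a test for the planted problem of side $n'=n-r+1>n/2$.

Draw the factors of $v_2,\dots,v_r$. In each mode, identify $\mathbb R^{n'}$ with the orthogonal complement of these factors. Embed the given vectors in $\mathbb R^D$, and fill the remaining directions with independent standard Gaussians. Under $\mathbb Q$, the resulting vectors are standard Gaussian. Under $\mathbb P$, they have law $\mathsf N_{v_1}(\tau,\eta_0)$ with $\tau=(n')^{-M/4}$, and $(v_1,\dots,v_r)$ has the required law.

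There are $m\ge2^{-M}\omega D$ vectors, and $\theta^2:=m\tau^2\ge2^{-M}\omega\sqrt D$. By (4.1) and Markov's inequality, with probability $1-o(1)$ we can extend $(\mu_1,\dots,\mu_k,\theta/2)$ to a vector in $\mathbb R^m$ of length $\theta$. Reject if we cannot.

Otherwise, apply to the sample index an orthogonal map taking $(\tau,\dots,\tau)$ to this vector. Under $\mathbb P$, this gives the requested vectors and a further vector $z\sim\mathsf N_{v_1}(\theta/2,\eta_0)$, all independent given $v_1$ and the requests. Under $\mathbb Q$, it gives independent standard Gaussian vectors.

Run the procedure without $z$, and accept if it returns a unit vector with $\langle\hat v,z\rangle\ge\omega^{-1/4}$. Under $\mathbb Q$, this has probability $o(1)$. Under $\mathbb P$, whenever the procedure succeeds, $\langle\hat v,z\rangle$ has conditional mean $\Omega(\omega^{-1/2})$ and variance at most $1$. The advantage is at least $1/3-o(1)$, a contradiction. ☐

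To produce responses without knowing $v_1$, we draw them first and then draw the design conditionally on them. A similar device handles Gaussian hints in lattice cryptography [13].

**Lemma 4.4.** *Let $A$ have $k\le n^{O(1)}$ independent rows with law $\mathsf N_{v_1}(0,\eta)$. Let*

$$\ell=RAv_1+\xi,$$

*where $\xi$ is an independent standard Gaussian vector and $R$ is a known matrix of polynomial size with $\eta^2\|R\|_F^2\le2\omega^2\sqrt D$. An admissible procedure can generate $(A,\ell)$, up to total variation distance $o(1)$ given $v_1$, in either of these cases:*

*(a) $D^{-1/2}\le\eta\le1/2$ and $k\le\omega^2D$;*

*(b) $\eta=1$ and $R=b\,\mathbb I_k$.*

*Proof.* For $\eta_0\le\sigma\le1$, there are two ways to obtain a vector with law $\mathsf N_{v_1}(\mu,\sigma)$.

(i) Put $\beta^2=(1-\sigma)/(1-\eta_0)$. Request a vector $z$ with mean parameter $\mu/\beta$, read as $0$ if $\mu=0$. Return $\beta z+\sqrt{1-\beta^2}\,g$ with $g$ standard Gaussian. The cost is zero if $\mu=0$, and at most $2\mu^2$ if $\sigma\le1/2$.

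(ii) Request a mean parameter drawn from $N(\mu,\sigma-\eta_0)$. The expected cost is at most $\mu^2+1$.

The law of $\ell$ is $N(0,\mathbb I+\eta RR^T)$, which does not depend on $v_1$. Draw $\ell$ from it. Given $\ell$, the vector $Av_1$ is Gaussian with mean and covariance

$$\mu=\eta R^T(\mathbb I+\eta RR^T)^{-1}\ell,\qquad\Gamma=(\eta^{-1}\mathbb I+R^TR)^{-1}.$$

The components of the rows in $v_1^\perp$ remain independent and standard. Moreover, $\mathbb E\|\mu\|_2^2\le\eta^2\|R\|_F^2$.

Write $\Gamma=O^T\operatorname{diag}(\sigma_i)O$ with $O$ orthogonal. Given $\ell$, the rows of $OA$ are independent with laws $\mathsf N_{v_1}((O\mu)_i,\sigma_i)$, so it suffices to generate these. In both cases $\sigma_i\ge(3D^{3/2})^{-1}\ge\eta_0$ for large $n$.

In case (a), all $\sigma_i\le1/2$, and method (i) satisfies (4.1).

In case (b), $\Gamma=(1+b^2)^{-1}\mathbb I$, so we may choose $O$ such that only the first entry of $O\mu$ is nonzero. Generate the first row by (ii). If $k\le\omega^2D$, generate the others by (i) at no cost. If $k>\omega^2D$, replace them by standard Gaussian vectors. The Kullback–Leibler divergence caused by this replacement is at most

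$$kb^4/2\le2\omega^4D/k\le2\omega^2,$$

and Pinsker's inequality applies. ☐

### 4.3 Optimality of the Two Rates

The first construction below uses negative spikes, as do [4, 12]. The second builds a public covariance out of the planted sample, in the spirit of reductions from refutation to learning [5].

**Theorem 4.5.** *Assume Hypothesis 4.1 and fix $\gamma\in(0,1)$. Let $r$, $\kappa\ge4$ and $N\le L\le n^{O(1)}$ depend on $n$, with $r$ as in Condition 3.3. Consider all models satisfying Conditions 3.1–3.3 with $N(0,1)$ errors. No polynomial-time estimator achieves either of the following with probability at least $1/2$ in every such model, for infinitely many $n$:*

*(a) $\|\hat{\mathcal B}-\mathcal B^*\|_\Sigma^2\le D^{-\gamma}\Psi(\kappa)$, when $L\le D^{1-\gamma}$ and $\Sigma$ is not given;*

*(b) $\|\hat{\mathcal B}-\mathcal B^*\|_\Sigma^2\le D^{-\gamma}\Psi(\sqrt\kappa)$, even when $\Sigma$ is given.*

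*Proof.* Suppose that such an estimator exists. Take $\delta=\gamma/10$, so that $D^{-\gamma}=\omega^{10}$. Let $\Psi_0$ denote the value of $\Psi$ in the statement. Decreasing $r$ or $\kappa$ only shrinks the class of models, and we do so below while keeping $\Psi_0$ fixed. Both constructions use

$$V=[v_1,\dots,v_r],\qquad\mathcal B^*=a\sum_{j=1}^rv_j,\qquad\Lambda=\mathbb I-(1-\sqrt\eta)\sum_{j\ge2}v_jv_j^T.$$

An admissible procedure knows $\Lambda$. If the rows of $A$ have law $\mathsf N_{v_1}(0,\eta)$, then those of $A\Lambda$ have law $N(0,\mathbb I-(1-\eta)VV^T)$, and $A\Lambda v_1=Av_1$.

**(a)** Replace $\kappa$ by $\min\{\kappa,\sqrt D\}$ and $r$ by $\min\{r,\lfloor\omega^2\sqrt D\rfloor\}$. Set

$$\eta=\frac1\kappa,\qquad\Sigma=\kappa\big(\mathbb I-(1-\eta)VV^T\big),\qquad a^2=\min\Big\{\frac1r,\ \frac{\omega^2\kappa\sqrt D}N\Big\}.$$

The eigenvalues of $\Sigma$ are $1$ and $\kappa$. The signal strength $s:=\|\mathcal B^*\|_\Sigma^2=ra^2$ satisfies $\omega^4\Psi_0/2\le s\le1$.

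Apply Lemma 4.4(a) with $k=L$ and $R=a\sqrt\kappa\,[\mathbb I_N,0]$. This is allowed because $\eta^2\|R\|_F^2=Na^2/\kappa\le\omega^2\sqrt D$. Take the rows of $\sqrt\kappa A\Lambda$ as covariates, and put

$$y_i=\ell_i+a\sum_{j\ge2}\langle\mathcal X_i,v_j\rangle,\qquad i\le N.$$

These data follow the regression model with parameters $(\Sigma,\mathcal B^*)$.

With probability at least $1/2$, the estimator gives $\|\hat{\mathcal B}-\mathcal B^*\|_F^2\le\omega^{10}\Psi_0=o(ra^2)$. On this event, $\hat v=\hat{\mathcal B}/\|\hat{\mathcal B}\|_F$ satisfies

$$\langle\hat v,v_j\rangle\ge\frac1{2\sqrt r}\ge\frac1{2\omega D^{1/4}}$$

for all but a fraction $o(1)$ of the indices $j$. The $v_j$ are exchangeable, and the law of the data depends on them symmetrically. Hence the inequality holds for $j=1$ with probability at least $1/2-o(1)$. This contradicts Lemma 4.3.

**(b)** First replace $r$ by $\min\{r,\lfloor\omega^4\sqrt D/2\rfloor\}$. Then replace $\sqrt\kappa$ by $\min\{\sqrt\kappa,\omega^4\sqrt D/r\}$. We still have $\kappa\ge4$, and now

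$$\sqrt\kappa\,r\le\omega^4\sqrt D,\qquad\min\{1,\sqrt\kappa\,r\sqrt D/N\}\ge\omega^4\Psi_0/2. \tag{4.2}$$

Set

$$k=\lfloor\omega^2D\rfloor,\quad\eta=\kappa^{-1/2},\quad\lambda=\frac\kappa{18D},\quad\sigma_0=1+\lambda k\eta,\quad a^2=\min\Big\{\frac1{2\sigma_0r},\ \frac{\omega^2\sqrt D}N\Big\}.$$

Then $\sigma_0\ge\omega^2\sqrt\kappa/36$, and $s:=\sigma_0ra^2$ satisfies $\omega^8\Psi_0/72\le s\le1/2$.

*The model.* Let $A$ have $k$ independent rows with law $\mathsf N_{v_1}(0,\eta)$. Put

$$F=A\Lambda,\qquad\Sigma=\mathbb I+\lambda F^TF.$$

The matrix $F$ is a standard Gaussian matrix times a contraction. The $k\times r$ matrix $FV$ has independent $N(0,\eta)$ entries, and $r=o(k)$. By (G2), with probability $1-o(1)$,

$$\|F\|^2\le9D,\qquad\|V^T\Sigma V-\sigma_0\mathbb I\|=o(\sigma_0). \tag{4.3}$$

On this event, $\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$ and $\|\mathcal B^*\|_\Sigma^2=(1+o(1))s\le1$. So the model belongs to the class.

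*The data.* Let $W\in\mathbb R^{N\times k}$ and $G\in\mathbb R^{N\times D}$ be independent standard Gaussian matrices. Given $F$, the rows of $X=\sqrt\lambda\,WF+G$ are independent with law $N(0,\Sigma)$.

Draw $W$ directly. Generate $(A,\ell_1)$ by Lemma 4.4(a) with $R=a\sqrt{2\lambda}\,W$. The size condition of that lemma holds with probability $1-o(1)$, since

$$\mathbb E\,\eta^2\|R\|_F^2=2a^2\lambda Nk/\kappa\le\omega^4\sqrt D.$$

Independently generate $(G,\ell_2)$ by Lemma 4.4(b) with $b=\sqrt2\,a$. Then $(\ell_1+\ell_2)/\sqrt2$ equals $aXv_1$ plus independent standard Gaussian noise. Hence

$$y=\frac{\ell_1+\ell_2}{\sqrt2}+a\sum_{j\ge2}Xv_j$$

is the required response vector. Unlabeled covariates can be drawn directly, since $\Sigma$ is known. Thus an admissible procedure generates the whole instance up to total variation distance $o(1)$.

*Recovery.* With probability at least $1/2-o(1)$, (4.3) holds and $\Delta=\hat{\mathcal B}-\mathcal B^*$ satisfies $\|\Delta\|_\Sigma^2\le\omega^{10}\Psi_0=o(s)$. Then

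$$\|V^T\Sigma\Delta\|_2^2\le\|V^T\Sigma V\|\,\|\Delta\|_\Sigma^2=o(r\sigma_0^2a^2).$$

Together with (4.3), this shows that $\langle\Sigma\hat{\mathcal B},v_j\rangle\ge\sigma_0a/2$ for all but a fraction $o(1)$ of the indices. Also, $\|\Sigma\hat{\mathcal B}\|_F^2\le\kappa\|\hat{\mathcal B}\|_\Sigma^2\le2\kappa s$. For these indices, $\hat v=\Sigma\hat{\mathcal B}/\|\Sigma\hat{\mathcal B}\|_F$ satisfies

$$\langle\hat v,v_j\rangle\ge\sqrt{\frac{\sigma_0}{8\kappa r}}\ge\frac{\omega}{17\sqrt{r\sqrt\kappa}}\ge\frac1{17\,\omega D^{1/4}},$$

where the last step uses (4.2). As in (a), exchangeability gives a contradiction to Lemma 4.3. ☐

**Remark 4.6.** The hard tensors have Tucker rank at most $(r,\dots,r)$, and Theorem 3.7 uses the rank assumption only through $\mathcal B^*\in\mathscr S_r$. The matching rates therefore also hold for Tucker rank $r$ when $M\le3$, and for bounded Tucker rank at every order.

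The proof of (a) uses only the Frobenius error, which is the loss considered in [24]. In contrast, (3.2) shows that variant B attains squared Frobenius error $O(r\sqrt D/N)$. For that loss, $4D$ covariates remove the entire factor $\kappa$.

### 4.4 Matrices and Gaussian Mixtures

For matrices, the failure of low rank to help can also be based on a previously studied problem. Clustering two Gaussians with an unknown common covariance in $\mathbb R^n$ is conjectured to require about $n^2$ samples in polynomial time [6], and there are low-degree lower bounds at this threshold [17]. We use the testing form with inverse-polynomial noise, to which the lattice algorithm of [25] does not apply.

**Hypothesis 4.7.** Fix any $\gamma\in(0,1)$, let $m=\lceil n^{2-\gamma}\rceil$, and let $x$ be a uniform unit vector in $\mathbb R^n$. No polynomial-time test distinguishes $m$ samples of $\frac12\mathsf N_x(1,n^{-7})+\frac12\mathsf N_x(-1,n^{-7})$ from $m$ standard Gaussian vectors with advantage at least $1/4$ for infinitely many $n$.

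**Theorem 4.8.** *Assume Hypothesis 4.7. Let $M=2$, $r=1$, $\kappa=n^{10}$ and $N\le n^{O(1)}$, and fix $\gamma\in(0,1)$. Even given $\Sigma$, no polynomial-time estimator achieves*

$$\|\hat{\mathcal B}-\mathcal B^*\|_\Sigma^2\le D^{-\gamma}\min\{1,D/N\}$$

*with probability at least $1/2$ in every model satisfying Conditions 3.1–3.3 with $N(0,1)$ errors, for infinitely many $n$.*

*Proof.* Given samples $g_1,\dots,g_m$, draw uniform signs $\xi_i$ and put $\tilde g_i=(1+n^{-2}\xi_i)^{1/2}g_i$. Let $F$ have rows $n^2\mathtt{vec}(\tilde g_i\tilde g_i^T-\mathbb I)$. Set

$$s=\tfrac1{10}\min\{1,m/N\},\qquad a^2=\frac1{nN},\qquad\lambda=\frac s{ma^2}\le n.$$

With independent standard Gaussian $W$, $G$ and $\epsilon$, run the supposed estimator on

$$\Sigma=\mathbb I+\lambda F^TF,\qquad X=\sqrt\lambda\,WF+G,\qquad y=\sqrt{s/m}\,W\xi+\epsilon.$$

Accept if the signs of $F\,\mathtt{vec}(\hat{\mathcal B})$ agree with $\xi$ in at least $0.9m$ coordinates.

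Suppose that the samples come from the mixture. Then

$$F\,\mathtt{vec}(xx^T)=\xi+e,\qquad e_i=(n^2+\xi_i)(\langle g_i,x\rangle^2-1),$$

and $\mathbb E\|e\|_2^2=O(mn^{-3})=o(1)$. Also $\mathbb E\|F\|_F^2=O(n^8)$. So, with probability $1-o(1)$, the matrix $\Sigma$ and the coefficient $\mathcal B^*=a\,xx^T$ satisfy Conditions 3.2 and 3.3.

The conditional mean of $y$ differs from $X\mathtt{vec}(\mathcal B^*)$ by a vector with expected squared length $(sN/m)\mathbb E\|e\|_2^2+Na^2=o(1)$. The data are thus within total variation distance $o(1)$ of the regression model. With probability at least $1/2-o(1)$, the estimator has risk $o(s)$, and then

$$\|a^{-1}F\,\mathtt{vec}(\hat{\mathcal B})-\xi-e\|_2^2\le\frac{o(s)}{\lambda a^2}=o(m).$$

Hence the test accepts with probability at least $1/2-o(1)$.

Suppose instead that the samples are standard Gaussian. Replacing all $\tilde g_i$ by $g_i$ changes their joint law with $\xi$ by Kullback–Leibler divergence $O(mn\cdot n^{-4})=o(1)$. After this replacement, $\xi$ enters the input only through $y$. Its mutual information with the input is therefore at most $\frac N2\log(1+s)\le m/20$.

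A guess independent of $\xi$ agrees with it in $0.9m$ coordinates with probability at most $e^{-0.32m}$, by Hoeffding's inequality. Fano's inequality then bounds the acceptance probability by

$$\frac{m/20+\log2}{0.32m}+o(1)<\frac15.$$

The advantage exceeds $1/4$ for large $n$, contrary to Hypothesis 4.7. ☐

## 5 Conclusions

For prediction under Gaussian designs, the eigenvalue condition in low-rank tensor regression is statistically unnecessary but, under the stated hypotheses, computationally essential. A polynomial-time estimator pays a factor $\kappa$ when the covariance cannot be learned and a factor $\sqrt\kappa$ when it can, until the benefit of low rank is exhausted. Localized Huber regression attains both rates.

The lower bounds are conditional and leave a factor $D^{o(1)}$. We have not determined the transition for $L$ between $D^{1-o(1)}$ and $4D$, or the optimal rate for third-order tensors of rank above $\sqrt n$.
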